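\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\db{\bar d}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Perturbed minima of finite length\\ and the geometry of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a sequence of proper, lower semicontinuous, bounded below functions on a complete metric space. If the Hausdorff distances between consecutive epigraphs are summable with weight $\log^\alpha (n+1)$, where $\alpha>2$, then one arbitrarily small Lipschitz perturbation gives all the functions strong minima which form a path of finite length. In a nonzero Banach space the critical value of $\alpha$ is exactly $2-1/q$, where $q\in[2,\infty]$ is the infimum of the power types of convexity of equivalent norms.
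\end{abstract}

\section{Introduction}

When the data of a minimization problem travel a finite distance, so does its value. Its solution may travel infinitely far, since a tiny change of the data can move it to a distant point. We ask to what extent a single small perturbation can prevent this.

The parametric variational principles of Georgiev~\cite{G}, Vesel\'y~\cite{V}, and Deville and Proch\'azka~\cite{DP} produce continuous solutions under convexity assumptions. Topalova and Zlateva~\cite{TZ1} dispensed with convexity for suitably convergent sequences: after a generic common perturbation all the functions attain strong minima, and these converge. In~\cite{TZ2} they obtained continuity at generic points of more general parameter spaces. Neither of the latter results estimates how far the minima move, while estimates like those of~\cite{AW} presuppose a growth condition at the solution.

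We now state our results. For a complete metric space $(X,d)$ let $\cL(X)$ be the set of proper, lower semicontinuous and bounded below functions $f:X\to\R\cup\{+\infty\}$. Let $\rho(f,h)$ be the Hausdorff distance between the epigraphs of $f$ and $h$ in the maximum metric of $X\times\R$. Thus $\rho(f,h)\le\|f-h\|_\infty$, and for indicator functions $\rho$ is the Hausdorff distance between the sets. A minimum is \emph{strong} if all minimizing sequences converge to it. Put $\|g\|_{BL}:=\|g\|_\infty+\Lip g$.

For a real Banach space $E$ let $q(E)$ be the infimum of those $q\ge2$ for which $E$ has an equivalent norm with modulus of convexity at least $ct^q$, for some $c>0$. By Pisier's theorem~\cite{P1}, $q(E)<\infty$ exactly when $E$ is superreflexive. We call $\alpha$ \emph{admissible} for $X$ if
\[
\alpha>2,\qquad\text{or}\qquad X\text{ is a Banach space and }\ \alpha>2-\frac1{q(X)}.
\]

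\begin{thm}\label{thm:length}
Let $X$ be a complete metric space and let $\alpha$ be admissible for $X$. Let $f_n\in\cL(X)$, $n=1,\dots,\infty$, satisfy $\rho(f_n,f_\infty)\to0$ and
\[
\sum_{n=1}^\infty\rho(f_n,f_{n+1})\log^\alpha(n+1)<\infty.
\]
Then for each $\eps>0$ there is $g$ with $\|g\|_{BL}\le\eps$ such that every $f_n+g$ attains a strong minimum at some $x_n$, and
\[
\sum_{n=1}^\infty d(x_n,x_{n+1})<\infty,\qquad x_n\to x_\infty,\qquad f_n(x_n)\to f_\infty(x_\infty).
\]
\end{thm}

In no nonzero Banach space can the threshold be lowered, even for uniformly convergent Lipschitz functions.

\begin{thm}\label{thm:sharp}
Let $E\ne\{0\}$ be a Banach space and let $0\le\alpha<2-1/q(E)$. There are $2$-Lipschitz, bounded below functions $f_n:E\to\R$, converging uniformly to $2\|\cdot\|$, such that
\[
\sum_{n=1}^\infty\|f_n-f_{n+1}\|_\infty\log^\alpha(n+1)<\infty,
\]
but $\sum\|x_n-x_{n+1}\|=\infty$ whenever $g:E\to\R$ is $1$-Lipschitz and $x_n$ minimizes $f_n+g$ for each $n$.
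\end{thm}

So the critical exponent is $3/2$ in $\R^d$ and in Hilbert spaces, and $2-1/\max\{p,2\}$ in $L_p[0,1]$, $1<p<\infty$. It is smaller than $2$ if and only if the Banach space is superreflexive. We do not decide what happens at the critical exponent itself. The function $g$ in Theorem~\ref{thm:length} depends on the whole sequence, and we claim neither smoothness nor genericity for it.

Theorem~\ref{thm:length} comes from a simultaneous version of Ekeland's principle~\cite{Ek}. Set
\[
\Omega_f(\delta):=\{x:\ f(x)<\inf f+\delta\},\qquad \diam_1A:=\min\{1,\diam A\}.
\]
For one function $f$, Ekeland's principle gives a small Lipschitz $g$ with $\diam_1\Omega_{f+g}(\delta)\le C\delta$. For a family of finite box dimension, the same holds on average, up to a logarithmic factor.

\begin{thm}\label{thm:bound}
Let $X$ be a complete metric space, let $\alpha$ be admissible for $X$ and let $\eps>0$. Let $(f_n)\subset\cL(X)$ be a countable family which, for some $A$ and all $j\ge1$, can be partitioned into at most $2^{Aj}$ classes of $\rho$-diameter at most $2^{-j}$. Let $\nu_n>0$ and $\sum\nu_n=1$. Then there are a constant $C$ and a random function $g$, with $\|g\|_{BL}\le\eps$, such that
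\begin{equation}\label{eq:bound}
\sum_n\nu_n\sup_{\delta\ge r}\frac{\E\diam_1\Omega_{f_n+g}(\delta)}{\delta}\le C\log^\alpha\frac1r,\qquad 0<r\le\frac12.
\end{equation}
\end{thm}

The law of $g$ will be a Borel probability measure on a set that is compact in the uniform norm.

Stabilizing minimizers by a random perturbation is the idea of the ``follow the perturbed leader'' method, see~\cite{KV}. The closest nonconvex estimate we know is due to Suggala and Netrapalli~\cite{SN}. On a bounded subset of $\R^d$ they bound the expected displacement of the minimizer by the \emph{Lipschitz constant} of the change of the objective, times a factor growing with $d$. Such an estimate does not control uniformly small changes of the objective or moving constraints, and Theorem~\ref{thm:sharp} shows that for the distance $\rho$ a logarithmic loss is necessary already on the line.

Section~\ref{sec:lem} contains two lemmata, on trees and on martingales. The perturbation method is developed in Section~\ref{sec:method}. Theorems~\ref{thm:bound} and~\ref{thm:length} are proved in Section~\ref{sec:upper}, and Theorem~\ref{thm:sharp} in Section~\ref{sec:lower}.

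\section{Lemmata}\label{sec:lem}

By completeness, $f\in\cL(X)$ attains a strong minimum if and only if $\diam\Omega_f(\delta)\to0$ as $\delta\to0$. For a bounded $1$-Lipschitz $u$, the definition of $\rho$ gives
\begin{gather}
|\inf(f+u)-\inf(h+u)|\le2\rho(f,h),\label{eq:value}\\
\rho(f,h)<\delta,\ \ x\text{ minimizes }h+u\ \Longrightarrow\ d(x,\Omega_{f+u}(4\delta))\le\delta.\label{eq:near}
\end{gather}

A \emph{tree} is a rooted tree in which every node has finitely many children, and at least one. Each node $v$ other than the root $o$ has a weight $p_v>0$, and the weights of the children of a node add up to $1$. We write $|v|$ for the level of $v$, $v^-$ for its parent and $v|_j$ for its ancestor of level $j$. Put $T_j:=2^{-j}$.

Given numbers $V(w)=u_w$ at the nodes of some level $K$, define $V$ at the earlier levels, and then $Q$, by $Q(o)=1$ and
\begin{equation}\label{eq:rec}
e^{-V(w)/T_j}=\sum_{v^-=w}p_ve^{-V(v)/T_j},\qquad
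\frac{Q(v)}{Q(v^-)}=p_ve^{(V(v^-)-V(v))/T_j},
\end{equation}
where $j=|v|$. Then $Q$ is the law of a random branch $\beta_0=o,\beta_1,\dots,\beta_K$. For a random branch with arbitrary transition probabilities $\pi$, Jensen's inequality at each node gives the Gibbs inequality
\begin{equation}\label{eq:gibbs}
V(o)\le\E V(\beta_K)+\sum_{j=1}^KT_j\,\E\log\frac{\pi(\beta_j\mid\beta_{j-1})}{p_{\beta_j}},
\end{equation}
with equality for $Q$. Under $Q$ the conditional mean of $e^{(V(\beta_j)-V(\beta_{j-1}))/T_j}$ given $\beta_{j-1}$ is $1$. Since $T_j\le T_k$ for $j\ge k$, Jensen's inequality also gives
\begin{equation}\label{eq:exp}
\E\, e^{(V(\beta_K)-V(\beta_{k-1}))/T_k}\le1,\qquad 1\le k\le K.
\end{equation}

Part (a) below is the known representation of McFadden's nested logit model~\cite{McF}.

\begin{lem}\label{lem:logit}
For every tree and every $K$ there is a random vector $(H_w)_{|w|=K}$ with the following properties. Let $u=(u_w)_{|w|=K}$ be arbitrary, $1\le k\le K$, and $\cN:=\{w:\ u_w+H_w\le\min(u+H)+T_k\}$.
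\begin{itemize}
\item[(a)] The minimizer of $u+H$ is almost surely unique and has law $Q$.
\item[(b)] Let $|v|=j\le k$ and $S_v:=\{w:\ w|_j=v\}$. Then $\cN$ meets $S_v$ with probability at most $e^2Q(v)$. It meets both $S_v$ and its complement with probability at most $8Q(v)T_k/T_j$.
\item[(c)] The variable $Y:=\max_{w\in\cN}(u_w-V(w|_{k-1}))^+$ has mean at most $2T_k$.
\end{itemize}
\end{lem}

\begin{proof}
Take independent variables $U_w$, standard exponential, and $Z_v>0$, with $\E e^{-sZ_v}=e^{-\sqrt s}$. Set
\[
H_w:=T_{K+1}\log U_w-\sum_{j=1}^K\big(T_{j+1}\log Z_{w|_j}+T_j\log p_{w|_j}\big).
\]
For $|v|=j$ let $m_v$ be the minimum of $u+H$ over $S_v$, with the first $j$ terms of the sum omitted. Backward induction and \eqref{eq:rec} give $\P(m_v>t)=\exp(-e^{(t-V(v))/T_{j+1}})$. Hence $\E\min(u+H)=V(o)+\mathrm{const}$. The one-sided derivatives of the left side in $u_w$ are the probabilities that $w$ is the only minimizer and that $w$ is a minimizer. Both equal $\partial V(o)/\partial u_w=Q(w)$, which proves (a).

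For any set $S$, almost surely, $\cN$ meets $S$ exactly when the minimizer of $u-T_k1_S+H$ is in $S$, and $\cN\subset S$ exactly when the minimizer of $u+T_k1_S+H$ is in $S$. Either change of $u$ moves all values of $V$ in the same direction by at most $T_k$. So it changes $\log Q(v)$ by at most $\sum_{l\le j}T_k/T_l\le2T_k/T_j$. As $e^{2s}-e^{-2s}\le8s$ on $[0,1]$, (b) follows.

Finally, take $S=\{w:\ u_w-V(w|_{k-1})>t\}$ and apply \eqref{eq:exp} to $u-T_k1_S$. This gives $\P(Y>t)\le e^{1-t/T_k}$ for $t>0$, whence (c).
\end{proof}

We use the following results of Pisier, see \cite{P1} and \cite[Chapter 10]{P2}, and also \cite[Chapter IV]{DGZ}. Let $q(E)<q<\infty$.
\begin{itemize}
\item[(P1)] For some $\kappa\in(0,1]$, $E$ has an equivalent norm whose Fr\'echet derivative exists and is $\kappa$-H\"older on the unit sphere. Consequently, a sum of $m$ independent, centered random vectors of norm at most $2$ has expected norm at most $Cm^{1/(1+\kappa)}$.
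\item[(P2)] For $E^*$-valued martingale differences $\zeta_1,\dots,\zeta_m$ of norm at most $1$ and $1\le r<\infty$, the $L_r$ norm of $\max_k\|\zeta_1+\dots+\zeta_k\|$ is at most $C_rm^{1-1/q}$.
\end{itemize}

A \emph{dyadic martingale} is a function $M(\tau)=\sum_{k=1}^K\tau_kd_k(\tau)$ of a uniformly distributed $\tau\in\{-1,1\}^K$, where $d_k$ depends only on $\tau_1,\dots,\tau_{k-1}$. Given $\theta>0$, call step $k$ \emph{large} if $\|d_k(\tau)\|\ge\theta$, and let $G(\tau)$ be the number of large steps. The next lemma combines Pisier's renorming argument with Maurey's sampling method.

\begin{lem}\label{lem:mart}
Let $E\ne\{0\}$ and $1\le\alpha<2-1/q(E)$. For arbitrarily large $K$ there are $\theta\in(0,1]$ and an $E$-valued dyadic martingale of length $K$ with
\[
\|d_k\|\le1,\qquad\E\|M\|\le3,\qquad\theta\,(\E G)^3\ge K^{1+\alpha}.
\]
\end{lem}

\begin{proof}
If $q(E)=2$, take all $d_k$ equal to one vector of norm $\theta=K^{-1/2}$. If $q(E)=\infty$, James' finite tree property~\cite{J} gives a fixed $\theta$ and martingales of every length with $\|M\|\le2$, $\|d_k\|\le1$ and $G=K$. Otherwise choose $2<q<r<q(E)$ with $\alpha<2-1/q$.

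For $x$ in the unit ball $B_E$ let $N_\theta(x)$ be the supremum of $\E G$ over the dyadic martingales with $x+M\in B_E$. This function is even, and
\[
N_\theta(x)\ge\tfrac12\big(N_\theta(x+y)+N_\theta(x-y)\big)+1_{\{\|y\|\ge\theta\}},\qquad x\pm y\in B_E.
\]
Suppose that $N_\theta\le C\theta^{-q}$ for all $\theta\le1$. Then $\Psi(x):=\sum_{i\ge0}2^{-ir}(N_{2^{-i}}(0)-N_{2^{-i}}(x))$ is bounded and even, $\Psi(0)=0$, and
\[
\tfrac12\big(\Psi(x+y)+\Psi(x-y)\big)\ge\Psi(x)+(\|y\|/2)^r.
\]
So $\Psi$ is convex and Lipschitz on $\frac12B_E$, and $\{\Psi\le8^{-r}\}\subset\frac14B_E$ is the unit ball of an equivalent norm. If this ball contains $x\pm y$, it contains $(1+c\|y\|^r)x$, for a fixed $c>0$. This contradicts $r<q(E)$.

Hence for arbitrarily large $n$ there is $\theta\in[n^{-1/q},1]$ with $\sup N_\theta>2n$. Some martingale $x+M$ in $B_E$ then has $\P(G\ge n)>1/2$. Indeed, otherwise restarting after every $n$ large steps would always give $\P(G\ge in)\le2^{-i}$, so $\E G\le2n$.

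Whether a step is large is known before it is made. Observe this martingale just before and just after each of its first $n$ large steps, using the final time for missing ones. We get a martingale in $B_E$ with $2n$ steps. Its even steps are dyadic, and on average at least $n/2$ of them are large.

Starting from the root, replace the outcomes of each odd step by $2^b$ independent samples, taken as equally likely. A random branch of the resulting random tree has the original law. Center the sampled increments by subtracting their empirical mean. By (P1), for a suitable $b\le C\log n$ each correction has expected norm at most $1/(4n)$. For a given sample, average over the branches the number of large even steps and the sum of the norms of the corrections, and call the results $G'$ and $Z$. Then $\E(G'/n-Z)\ge1/4$, so some sample has $G'\ge n/4$ and $Z\le1$.

Split each of its odd steps into $b$ dyadic steps by conditional averaging, and subtract the starting point. We obtain $K=(b+1)n$, $\|d_k\|\le1$, $\E\|M\|\le3$ and $\theta(\E G)^3\ge n^{3-1/q}/64$. This exceeds $K^{1+\alpha}$ for large $n$.
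\end{proof}

\section{Branching perturbation method}\label{sec:method}

In the method of Borwein and Preiss~\cite{BP} one adds a series of penalties centered at successive approximate minimizers. A family of functions needs many such series. We place them along the branches of a tree, and the perturbation will be their lower envelope after random vertical shifts. The tree itself will be almost optimal for a functional that weighs the penalties against entropy, as in the successive refinement problem of information theory~\cite{EC}. Each of the four lemmata below compares it with one competitor.

We work under the assumptions of Theorem~\ref{thm:bound}, with $\eps\le1$, and put $\db:=\min\{d,1\}$. Constants $C$, and the meaning of ``large $j$'', depend only on $X,\alpha,A,\eps$. Since we may decrease $\alpha$, two cases suffice.
\begin{itemize}
\item \emph{Metric case:} $2<\alpha\le5/2$. Put $a_j:=0$, $b_j:=cj^{1-\alpha}$, $\kappa:=1$. All terms containing $a_j$ are omitted.
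\item \emph{Banach case:} $2-1/q<\alpha\le2$ for some $q>q(X)$. We pass to the norm of (P1), which does not affect the theorem, and put $a_j:=cj^{1-\alpha}$, $b_j:=cj^{-3/2}$.
\end{itemize}
In both cases $\alpha>3/2$, $b_j\ge cj^{-3/2}$ and $a_j+b_j\ge cj^{1-\alpha}$. Set
\[
R_j:=3j^3T_j,\quad\eta_j:=j^{-20/\kappa}T_j,\quad\lambda_m:=\frac{\eps}{8(m+1)^2},\quad\Theta_j:=\sum_{l>j}(b_l+a_lR_l),
\]
and fix $c>0$ so that $\Theta_0\le\eps/4$.

In the Banach case let $\psi_j(x):=\chi_j(\|x\|)$. Here $\chi_j(0)=0$, and $\chi_j'$ vanishes outside $(T_j,R_j)$, equals $1$ on $[2T_j,R_j-T_j]$ and is interpolated linearly in between. Then $\psi_j$ is $1$-Lipschitz,
\begin{gather}
\min\{\|x\|,R_j\}-2T_j\le\psi_j(x)\le\min\{\|x\|,R_j\},\notag\\
\|\psi_j'(x)-\psi_j'(y)\|\le C(\|x-y\|/T_j)^\kappa.\label{eq:holder}
\end{gather}

Label each node $v$ of level $j\ge1$ with a point $y_v\in X$ and a switch $s_v\in\{0,1\}$, and put
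\[
\varphi_v(x):=b_j\db(x,y_v)+a_j\big(s_v\psi_j(x-y_v)+(1-s_v)R_j\big),\qquad\Phi_w:=\sum_{j=1}^{|w|}\varphi_{w|_j}.
\]
Whatever the switch, $\varphi_v\ge0$ and
\begin{equation}\label{eq:phi}
\varphi_v(x)\ge b_j\db(x,y_v)+a_j\min\{\db(x,y_v),R_j\}-2T_j.
\end{equation}
The switches are needed because $\sum a_j=\infty$ in the Banach case.

\begin{dfn}
For $2^m\le|w|<2^{m+1}$ let
\[
\Lambda(w):=\frac1{\lambda_m}\Lip\sum_{l=2^m}^{|w|}a_ls_{w|_l}\psi_l(\cdot-y_{w|_l}).
\]
A labelled tree is \emph{feasible} if $\Lambda\le1$ at all nodes other than the root. A node $w$ is \emph{free} if $|w|+1$ is a power of $2$ or $\Lambda(w)\le1/2$.
\end{dfn}

In the metric case every tree is feasible and every node is free. In a feasible tree $0\le\Phi_w\le\eps/4$ and $\Lip\Phi_w\le\eps/2$.

For $f\in\cL(X)$ let $F_f(w):=\inf(f+\Phi_w)$. Start \eqref{eq:rec} from $F_f$ at level $K$ and let $K\to\infty$. The values increase to a solution $V_f$ of \eqref{eq:rec} on the whole tree, with $0\le V_f(w)-F_f(w)\le\Theta_{|w|}$. Let $Q_f$ be the corresponding law on infinite branches $\beta$. Put $\Phi_\beta:=\lim\Phi_{\beta_j}$ and $F_f(\beta):=\inf(f+\Phi_\beta)$. By uniform convergence, \eqref{eq:gibbs} and \eqref{eq:exp} hold for $K=\infty$, with $F_f(\beta)$ in place of $V(\beta_K)$. The \emph{cost} of a labelled tree is
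\[
J:=\sum_n\nu_n\big(V_{f_n}(o)-\inf f_n\big)\in[0,1].
\]

Start from any feasible $\cT_0$, for instance a path with all switches $0$. Among the feasible trees agreeing with $\cT_{j-1}$ up to level $j-1$, choose $\cT_j$ with cost within $\eta_j$ of the infimum and at most $J(\cT_{j-1})$. Every level stabilizes, and we get a feasible limit $\cT$. The costs of trees agreeing up to level $j$ differ by at most $\Theta_j$, so $J(\cT_j)\downarrow J(\cT)$. Thus
\begin{equation}\label{eq:opt}
J(\cT')\ge J(\cT)-\eta_j
\end{equation}
for every feasible $\cT'$ agreeing with $\cT$ up to level $j-1$. Moreover, for large $j$,
\begin{equation}\label{eq:opt2}
J(\cT')\ge J(\cT)-2\eta_j
\end{equation}
for every $\cT'$, feasible or not, obtained by changing only descendants of free nodes of level $j-1$. To see this, let $2^m\le j<2^{m+1}$ and $L:=m^2$. For large $j$,
\begin{equation}\label{eq:L}
(L+1)a_j\le\lambda_{m+1}/2,\qquad\sum_{l>j+L}a_lR_l\le\eta_j.
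\end{equation}
So turning off the switches beyond level $j+L$ in the changed subtrees makes $\cT'$ feasible and raises its cost by at most $\eta_j$.

Fix $\cT$. In the rest of this section $f=f_n$ is drawn with probability $\nu_n$, and then $\beta$ is drawn from $Q_f$. Write $y_j:=y_{\beta_j}$, let $\cF_j$ be the event that $\beta_{j-1}$ is free, and set
\[
I_j:=\E\log\frac{Q_f(\beta_j)}{Q_f(\beta_{j-1})p_{\beta_j}}\ge0,\qquad\Delta_j:=V_f(\beta_{j-1})-F_f(\beta_{j-1}).
\]

\begin{lem}\label{lem:info}
For all $k$ we have $\sum_{j\le k}I_j\le Ck$.
\end{lem}

\begin{proof}
Let $P:=\sum\nu_nQ_{f_n}$. Replace the weights of level $j$ by $P(v)/P(v^-)$ and apply \eqref{eq:gibbs} to the new tree with the old laws $Q_f$. By \eqref{eq:opt},
\[
\E\log\frac{P(\beta_j)}{P(\beta_{j-1})p_{\beta_j}}\le\frac{\eta_j}{T_j}\le1,
\quad\text{so}\quad
\sum_{j\le k}I_j\le k+\E\log\frac{Q_f(\beta_k)}{P(\beta_k)}.
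\]
Partition the family into at most $2^{Ak}$ classes of diameter at most $T_k$. For $f,h$ in one class, \eqref{eq:value} gives $|V_f-V_h|\le2T_k$, hence $Q_f\le e^8Q_h$ at level $k$. Therefore $Q_f/P\le e^8/\nu(\text{class of }f)$ at that level, and the last expectation is at most $8+Ak$.
\end{proof}

\begin{lem}\label{lem:escape}
There is a constant $C_1\ge1$ with the following property. Put $e_j:=C_1jT_j$ on $\cF_j$ and $e_j:=C_1R_j$ elsewhere. Then for large $j$
\begin{equation}\label{eq:Delta}
\E(\Delta_j-e_j)^+\le3\eta_j.
\end{equation}
Almost surely $f+\Phi_\beta$ attains a strong minimum at $z=\lim y_j$, and for large $j$ the distances $D_j:=\db(z,y_j)$ satisfy
\begin{equation}\label{eq:tails}
\E(D_j-j^5T_j)^+\le j^2\eta_j,\qquad\E\big[(D_j-R_j)^+1_{\cF_j}\big]\le j^2\eta_j.
\end{equation}
\end{lem}

\begin{proof}
Choose representatives $h$ of the $N\le2^{Aj}$ classes of diameter at most $T_j$, and put $t:=\eta_j/T_j\le1/2$. At each node $w$ of level $j-1$ multiply the weights of the children by $1-t$. For each $h$ pick $y\in\Omega_{h+\Phi_w}(T_j)$ and attach to $w$ a new infinite path, with first weight $t/N$ and all points equal to $y$. If $w$ is free, turn its switches on up to level $j+L$. All other new switches are off. By \eqref{eq:L} the new tree is feasible.

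The penalties along such a path, evaluated at $y$, add up to at most $\eta_j$ if $w$ is free and at most $CR_j$ in any case. Also $T_j\log(N/t)\le CjT_j$. So, by \eqref{eq:value} and \eqref{eq:rec}, for a suitable $C_1$ the new values satisfy
\[
V_f'(\beta_{j-1})\le\min\{V_f(\beta_{j-1})+2\eta_j,\ F_f(\beta_{j-1})+e_j\}.
\]
By \eqref{eq:gibbs} with $K=j-1$, the new cost is at most $J(\cT)+2\eta_j-\E(\Delta_j-e_j)^+$. Now \eqref{eq:opt} gives \eqref{eq:Delta}.

From \eqref{eq:exp} and $s^+\le e^s$ we get $\E(F_f(\beta)-V_f(\beta_{j-1})-T_j\log(1/t))^+\le\eta_j$. Hence $W_j:=F_f(\beta)-F_f(\beta_{j-1})$ satisfies $\E(W_j-2e_j)^+\le4\eta_j$ for large $j$. In particular $\sum\E W_j/b_j<\infty$, so $W_j/b_j\to0$ almost surely. Every $x\in\Omega_{f+\Phi_\beta}(\delta)$ has $b_j\db(x,y_j)\le W_j+\delta$. This yields the strong minimum $z=\lim y_j$, and $D_j\le W_j/b_j$. Finally, for large $j$ we have $4/b_j\le j^2$, while $2e_j/b_j$ is at most $j^5T_j$, and at most $R_j$ on $\cF_j$.
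\end{proof}

The geometry of the space enters only in the next lemma. Near optimality makes the derivatives of the penalties at $z$ behave like martingale differences, so they largely cancel.

\begin{lem}\label{lem:free}
For all $j$ we have $1-\P(\cF_j)\le Cj^{-5}$.
\end{lem}

\begin{proof}
Only the Banach case needs proof. Let $K=2^m$ be large, $L=m^2$ and $K\le l<2K$. Write $\E_l$ for conditional expectation given $\beta_l$ alone, and set
\[
\xi_l:=a_ls_{\beta_l}1_{\cF_l}\,\psi_l'(z-y_l)\in X^*.
\]
At each node $v$ of level $l$ where $\|\E_l\xi_l\|>2b_l$, pick a unit vector $x$ with $\langle\E_l\xi_l,x\rangle\ge\|\E_l\xi_l\|/2$ and move $y_v$ to $y_v+tx$, where $t:=l^{-10/\kappa}T_l$. The parents of these nodes are free. Estimate the new cost by \eqref{eq:gibbs}, with the old law of $\beta$ and the old point $z$. By \eqref{eq:holder} and \eqref{eq:opt2},
\[
-2\eta_l\le-\frac t2\,\E(\|\E_l\xi_l\|-2b_l)^++Ctl^{-10}.
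\]
Therefore
\begin{equation}\label{eq:drift}
\E(\|\E_l\xi_l\|-2b_l)^+\le CK^{-10}.
\end{equation}

Let $\mathcal G$ be the event that $\|z-y_i\|\le2i^5T_i$ for all $i\ge K$. By \eqref{eq:tails} it fails with probability at most $K^{-10}$. Since $2^{-L}$ decays faster than any power of $K$, \eqref{eq:holder} gives
\begin{equation}\label{eq:frozen}
\|x-z\|\le5(3K)^5T_{l+L}\ \Longrightarrow\ \|\psi_l'(x-y_l)-\psi_l'(z-y_l)\|\le K^{-10}.
\end{equation}
Define $\tilde\xi_l$ like $\xi_l$, with $y_{l+L}$ in place of $z$. Then $\E\|\xi_l-\tilde\xi_l\|\le CK^{-10}$. Put $\zeta_l:=\tilde\xi_l-\E_l\tilde\xi_l$. By \eqref{eq:drift} there is $Z\ge0$ such that
\[
\sum_{K\le l<2K}\|\xi_l-\zeta_l\|\le2cK^{-1/2}+Z,\qquad\E Z\le CK^{-9}.
\]
The vector $\zeta_l$ is a function of $\beta_{l+L}$, and $\E_l\zeta_l=0$. So in each residue class modulo $L$ the $\zeta_l$ are martingale differences. By (P2), the maximum of the norms of the partial sums $\zeta_K+\dots+\zeta_k$, $k<2K$, has $L_r$ norm at most $C_rLK^{2-1/q-\alpha}$. The exponent is negative, while $L$ and $1/\lambda_m$ are of order $\log^2K$. Take $r$ large and apply Markov's inequality. Outside an event of probability $CK^{-5}$, the event $\mathcal G$ holds and
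\begin{equation}\label{eq:sums}
\|\xi_K+\dots+\xi_k\|\le\lambda_m/4,\qquad K\le k<2K.
\end{equation}

We show by induction that then $\cF_j$ holds for $K\le j<2K$. For $j=K$ this is the definition. Suppose that $\cF_K,\dots,\cF_j$ hold, and consider the derivative of $\sum_{l=K}^ja_ls_{\beta_l}\psi_l(\cdot-y_l)$ at a point $x$. If it is nonzero, let $k\in[K,j]$ be the last index with $\|x-y_k\|<R_k$. Then $\|x-z\|\le5k^5T_k$. The terms with $l>k$ contribute nothing, and \eqref{eq:frozen} applies to those with $l\le k-L$. By \eqref{eq:sums} the derivative has norm at most $\lambda_m/4+K^{-9}+La_K\le\lambda_m/2$. Thus $\beta_j$ is free.
\end{proof}

\begin{lem}\label{lem:dist}
For all $k$ we have $\sum_{j\le k}\E D_j/T_j\le Ck^\alpha$.
\end{lem}

\begin{proof}
Let $j$ be large. At each free node $w$ of level $j-1$ replace the children by new ones, one for each grandchild $v$ of $w$. The new child has weight $p_{v^-}p_v$, point $y_v$ and switch $1$. Its only child is $v$, now of weight $1$, with its old labels and descendants.

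The branches of the two trees correspond bijectively, so we can use the old law of $\beta$ and the old $z$ in \eqref{eq:gibbs}. On $\cF_j$ the entropy term of level $j+1$ moves to level $j$, and the penalty of level $j$ at $z$ becomes at most $(a_j+b_j)D_{j+1}$. By \eqref{eq:phi} and \eqref{eq:opt2},
\[
(a_j+b_j)\,\E\big[\min\{D_j,R_j\}1_{\cF_j}\big]\le(a_j+b_j)\,\E D_{j+1}+T_jI_{j+1}+4T_j.
\]
By \eqref{eq:tails} and Lemma~\ref{lem:free}, the expectation on the left is at least $\E D_j-CT_j$. Hence
\[
\E D_j\le\E D_{j+1}+Cj^{\alpha-1}T_j(1+I_{j+1}),
\]
and, after increasing $C$, this holds for all $j$. Since $\E D_j\to0$, summation gives
\[
\sum_{j\le k}\frac{\E D_j}{T_j}\le C\sum_{l\ge1}2^{-(l-k)^+}l^{\alpha-1}(1+I_{l+1}).
\]
By Lemma~\ref{lem:info} the right side is at most $Ck^\alpha$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:bound} and~\ref{thm:length}}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
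Take $H$ from Lemma~\ref{lem:logit} for the tree $\cT$ and put
\[
g_K:=\min_{|w|=K}(H_w+\Phi_w)-\min_{|w|=K}H_w.
\]
Then $\|g_K\|_{BL}\le\eps$. Fix $f=f_n$, a large $k$, and $K\ge k$ with $\Theta_K\le T_{k+1}$. We apply Lemma~\ref{lem:logit} to $u_w=V_f(w)$.

Let $x\in\Omega_{f+g_K}(T_{k+1})$, and let $w$ realize the first minimum in $g_K(x)$. Then
\[
(f+\Phi_w)(x)+H_w\le\min_{|w'|=K}\big(F_f(w')+H_{w'}\big)+T_{k+1}.
\]
It follows that $w\in\cN$ and $(f+\Phi_w)(x)\le u_w+T_k$. Put $v:=w|_k$, and $\Delta^\circ:=(V_f-F_f-C_1kT_k)^+$ at level $k-1$. Then
\[
\varphi_v(x)\le(f+\Phi_w)(x)-F_f(v^-)\le C_1kT_k+Y+T_k+\Delta^\circ(v^-).
\]
The function $s\mapsto b_ks+a_k\min\{s,R_k\}$ has slope at least $b_k$. It equals $C_1kT_k$ at $s=C_1kT_k/(a_k+b_k)\le R_k$. So \eqref{eq:phi} gives
\begin{equation}\label{eq:radius}
\db(x,y_v)\le Ck^\alpha T_k+\big(Y+3T_k+\Delta^\circ(v^-)\big)/b_k.
\end{equation}

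Give the edge from $v^-$ to $v$ the length $\ell_v:=\db(y_v,y_{v^-})$, with $\ell_v:=1$ at level one. If two nodes of level $k$ are ancestors of elements of $\cN$, the $\db$-distance between their points is at most the length of the path joining them. Each edge of that path separates two elements of $\cN$. Hence \eqref{eq:radius} and parts (b) and (c) of Lemma~\ref{lem:logit} give
\begin{equation}\label{eq:Ank}
\E\diam_1\Omega_{f_n+g_K}(T_{k+1})\le CT_kA_{n,k},
\end{equation}
where, with $\E^n$ denoting expectation under $Q_{f_n}$,
\[
A_{n,k}:=k^\alpha+\sum_{j\le k}\frac{\E^n\ell_{\beta_j}}{T_j}+\frac{k^{3/2}}{T_k}\,\E^n(\Delta_k-C_1kT_k)^+.
\]
For the finitely many remaining $k$, \eqref{eq:Ank} holds after increasing $C$. We have $\ell_{\beta_j}\le D_j+D_{j-1}$ for $j\ge2$. By \eqref{eq:Delta} and Lemma~\ref{lem:free}, the $\nu$-average of the last term of $A_{n,k}$ is at most $Ck^{-1/2}$. So Lemma~\ref{lem:dist} yields
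\begin{equation}\label{eq:max}
\sum_n\nu_n\max_{k\le k_0}A_{n,k}\le Ck_0^\alpha,\qquad k_0\ge1.
\end{equation}

It remains to let $K\to\infty$. For $K\ge j$, every realization of $g_K$ is within $\Theta_j$ of a function $\min_{|w|=j}(t_w+\Phi_w)$ with all $t_w\in[0,1]$, and for $K=j$ it is such a function. Thus all realizations of all $g_K$ lie in one set which is compact in the uniform norm. Along a subsequence, $g_K$ converges in law to some $g$ with $\|g\|_{BL}\le\eps$. The map $u\mapsto\diam_1\Omega_{f+u}(\delta)$ is lower semicontinuous in the uniform norm, because the inequality defining $\Omega$ is strict. Hence \eqref{eq:Ank} holds for $g$, for all $n$ and $k$. Rounding $\delta$ up to a power of $2$ and using \eqref{eq:max}, we get \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
The sequence has finite $\rho$-length, so together with $f_\infty$ it satisfies the partition assumption of Theorem~\ref{thm:bound}. Put $\delta_n:=\rho(f_n,f_{n+1})+(n+1)^{-2}$. For $m\ge0$ let
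\[
B_m:=\{n:\ 2^m\le\log_2(n+1)<2^{m+1}\},\qquad S_m:=\sum_{n\in B_m}\delta_n.
\]
By assumption $\sum2^{m\alpha}S_m<\infty$. Set $\nu_n:=\delta_n/(2(m+1)^2S_m)$ for $n\in B_m$, and give the remaining positive mass to $n=\infty$.

Apply Theorem~\ref{thm:bound} with an admissible $\alpha'<\alpha$. Letting $r\to0$ shows that almost surely every $f_n+g$, $n\le\infty$, attains a strong minimum at some $x_n$. Taking $r=2^{-2^{m+2}}$ gives
\[
\sum_{n\in B_m}\E\diam_1\Omega_{f_n+g}(4\delta_n)\le C(m+1)^22^{m\alpha'}S_m\le C'2^{m\alpha}S_m.
\]
By \eqref{eq:near}, $\db(x_n,x_{n+1})\le\delta_n+\diam_1\Omega_{f_n+g}(4\delta_n)$. So almost surely $\sum\db(x_n,x_{n+1})$ is finite, and hence so is $\sum d(x_n,x_{n+1})$. Fix such a $g$. As $x_\infty$ is a strong minimum, \eqref{eq:near} gives $x_n\to x_\infty$. Then \eqref{eq:value} and the continuity of $g$ give $f_n(x_n)\to f_\infty(x_\infty)$.
\end{proof}

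\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:lower}

We integrate the martingale of Lemma~\ref{lem:mart} to obtain curves which part and meet again at $K$ scales. This resembles the embedding of diamond graphs by Johnson and Schechtman~\cite{JS}. The use of such a geometry to gain a second logarithm was suggested by the lower bound of Bubeck, Coester and Rabani~\cite{BCR} for metrical task systems. The notation of Section~\ref{sec:method} is no longer in force.

\begin{lem}\label{lem:stage}
Let $E\ne\{0\}$ and $1\le\alpha<2-1/q(E)$. There are $c,C>0$ such that, for arbitrarily large $K$, there is a list of at most $e^{CK\log K}$ bounded below $2$-Lipschitz functions $f_i$, beginning and ending with $2\|\cdot\|$, for which
\[
\sum\|f_i-f_{i+1}\|_\infty\le3K^{-\alpha},\qquad\sum\|x_i-x_{i+1}\|\ge c
\]
whenever $g$ is $1$-Lipschitz and $x_i$ minimizes $f_i+g$ for each $i$.
\end{lem}

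\begin{proof}
Take $M$ and $\theta$ from Lemma~\ref{lem:mart}, with $K$ large. Put $\Gamma:=\E G$ and $\mu:=48/\Gamma$. Note that $\theta\ge1/K$ and $K^{2/3}\le\Gamma\le K$. The function $P:=\|M\|-\mu G/8$ has $\E P\le-3$. Expand it as a real dyadic martingale, $P-\E P=\sum\tau_kc_k(\tau)$. Here $|c_k|\le2K$.

For $t\in[0,1]$ let
\[
r_k:=(2K^5)^{-k},\qquad w_k(t):=\operatorname{dist}(t,2r_k\mathbb Z),\qquad p_k(t):=t\bmod2r_k.
\]
For $\sigma\in\{-1,1\}^K$ and $\lambda\in[-1,1]^K$ put $\tau=\tau(\sigma,t):=(\sigma_kw_k'(t))_k$, using right derivatives, and
\begin{align*}
x_\sigma&:=\sum_k\sigma_kw_k(t)d_k(\tau),\\
h_\sigma&:=\sum_k\sigma_kw_k(t)c_k(\tau)+\mu\sum_k(|\lambda_k|-\lambda_k\sigma_k)p_k(t).
\end{align*}
Both $\|x_\sigma\|$ and $|h_\sigma|$ are at most $1/10$. The coefficients $d_k(\tau)$ and $c_k(\tau)$ change only at times when $w_k=0$. So $x_\sigma$ and the first sum in $h_\sigma$ are continuous and piecewise affine in $t$, with derivatives $M(\tau)$ and $P(\tau)-\E P$.

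Fix a $1$-Lipschitz $g$ and put $U_\sigma:=g(x_\sigma)+h_\sigma$. Draw $t$ and $\lambda$ independently and uniformly. Almost surely the $U_\sigma$ are distinct. Let $\sigma^*$ be the minimizer and $\tau^*:=\tau(\sigma^*,t)$.

\medskip
\emph{Step 1. The minimizer mostly follows the signs of $\lambda$.}
For fixed $\lambda$ the function $t\mapsto\min_\sigma U_\sigma$ is continuous. Indeed, at a jump time let $k$ be the least index for which $p_k$ jumps. Then $w_l(t)=0$ for all $l\ge k$, so these $\sigma_l$ enter only the second sum in $h_\sigma$. Their least contribution to it is zero, both before and after the jump.

The minimum is therefore absolutely continuous, and it equals $g(0)$ at $t=0$ and $t=1$. Almost everywhere its derivative is that of $U_{\sigma^*}$, which is at least
\[
-\|M(\tau^*)\|+P(\tau^*)+3+\mu\sum_k(|\lambda_k|-\lambda_k\sigma_k^*).
\]
Integrating in $t$ and $\lambda$ we get
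\begin{equation}\label{eq:follow}
\E G(\tau^*)-8\sum_k\E(|\lambda_k|-\lambda_k\sigma^*_k)\ge\Gamma/2.
\end{equation}

\emph{Step 2. Distant points compete at many scales.}
Fix $k$, and let $\sigma^\pm$ minimize $U_\sigma$ subject to $\sigma_k=\pm1$. They do not depend on $\lambda_k$, and
\begin{equation}\label{eq:gap}
U_{\sigma^-}-U_{\sigma^+}=2\mu p_k(t)(\lambda_k-\lambda_k^*),
\end{equation}
where $\lambda_k^*$ does not depend on $\lambda_k$ either. Let $A_k$ be the event, independent of $\lambda_k$, that
\begin{itemize}
\item[(i)] $|\lambda_k^*|\le1/2$, and step $k$ is large for $\tau(\sigma^+,t)$ or $\tau(\sigma^-,t)$;
\item[(ii)] $w_l(t)\ge K^{-2}r_l$ for all $l$;
\item[(iii)] $w_k(t)\ge\Gamma r_k/(8K)$;
\item[(iv)] $\sigma^+_l=\sigma^-_l$ for all $l<k$.
\end{itemize}
If $|\lambda_k^*|>1/2$, the mean of $|\lambda_k|-\lambda_k\sigma_k^*$ over $\lambda_k$ is at least $1/8$. So by \eqref{eq:follow} the probabilities of (i), summed over $k$, give at least $\Gamma/2$. Conditions (ii) and (iii) fail with probabilities at most $1/K$ and $\Gamma/(8K)$.

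Suppose that (i) and (ii) hold but $\sigma_l^+\ne\sigma_l^-$ for some $l<k$. Both $U_{\sigma^\pm}$ are within $3\mu p_k$ of the minimum. So \eqref{eq:gap} for the index $l$ gives $|\lambda_l-\lambda_l^*|\le3p_k/(2p_l)\le2K^{-3}$, an event of probability at most $2K^{-3}$. Altogether
\begin{equation}\label{eq:Ak}
\sum_k\P(A_k)\ge\Gamma/2-1-\Gamma/8-1\ge\Gamma/4.
\end{equation}
On $A_k$ we have
\begin{equation}\label{eq:far}
\|x_{\sigma^+}-x_{\sigma^-}\|\ge2\theta w_k-4r_{k+1}\ge\theta w_k\ge\theta\Gamma r_k/(8K).
\end{equation}

\emph{Step 3. A random pair of functions.}
Let $\delta:=r_K^4$, and draw further independent uniform signs $\omega_\sigma$. Put
\[
f(x):=\min_\sigma\big(h_\sigma+2\|x-x_\sigma\|\big),\qquad
\tilde f(x):=\min_\sigma\big(h_\sigma+\delta\omega_\sigma+2\|x-x_\sigma\|\big).
\]
The law of this pair does not depend on $g$, and $\|f-\tilde f\|_\infty\le\delta$. The minimizers of $f+g$ are exactly the points $x_\sigma$ with $\sigma$ minimizing $U$. The same holds for $\tilde f+g$ and $U+\delta\omega$. If both $U$ and $U+\delta\omega$ have a least entry which is at least $\delta/2$ below all the others, let $S(g)\in[0,1]$ be the distance between the two minimizers in $E$. Otherwise let $S(g):=0$.

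Let $B$ be the event that (ii) holds and three of the $U_\sigma$ are within $3\delta$ of the minimum. Three distinct vertices of the cube are affinely independent, so their two difference vectors have a $2\times2$ minor of absolute value at least $4$. Integrating over the corresponding two coordinates of $\lambda$ gives
\[
\P(B)\le C8^K\delta^2/(\mu K^{-2}r_K)^2\le\delta.
\]
Let $A_k'$ be the event that $A_k$ holds, $\delta/2\le|U_{\sigma^+}-U_{\sigma^-}|\le\delta$, and $\omega$ equals $1$ at the better of $\sigma^\pm$ and $-1$ at the other. By \eqref{eq:gap}, $\P(A_k')\ge\P(A_k)\delta/(32\mu r_k)$. On $A_k'\setminus B$ we have $S(g)=\|x_{\sigma^+}-x_{\sigma^-}\|$. The events $A_k'\setminus B$ are disjoint, since $k$ is the first coordinate in which the two best vertices differ. By \eqref{eq:Ak} and \eqref{eq:far}, for an absolute $c>0$,
\begin{equation}\label{eq:score}
\E S(g)\ge\frac\Gamma4\cdot\frac{\delta}{32\mu}\cdot\frac{\theta\Gamma}{8K}-\P(B)\ge2c\delta K^\alpha.
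\end{equation}

\emph{Step 4. One list for all $g$.}
We may assume $g(0)=0$. All the points $x_\sigma$ lie on $2^K$ curves of length at most $K$. So, for the uniform distance on these curves, the $1$-Lipschitz functions vanishing at $0$ contain a $\delta/5$-net with at most $\exp(e^{CK\log K})$ elements. By \eqref{eq:score}, Hoeffding's inequality and a union bound, there are $N\le e^{C'K\log K}$ realizations of $(t,\lambda,\omega)$ over which $S$ has average at least $c\delta K^\alpha$ for every element of the net. Changing $g$ by $\delta/5$ does not change a minimizer with margin $\delta/2$. Hence, for every $1$-Lipschitz $g$, the distances between the minimizers of $f+g$ and $\tilde f+g$ over these $N$ pairs add up to at least $cN\delta K^\alpha$.

Start the list with $2\|\cdot\|$. For each pair write $f,\tilde f$ a total of $1/\delta$ times and then return to $2\|\cdot\|$. All these functions are within $1/2$ of $2\|\cdot\|$. So the list has variation at most $3N$, and every path of minimizers has length at least $cNK^\alpha$. Finally replace each function $f$ by $sf(\cdot/s)$, where $s:=1/(NK^\alpha)$. This preserves $2\|\cdot\|$ and all Lipschitz constants, and it multiplies both bounds by $s$.
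\end{proof}

To prove Theorem~\ref{thm:sharp}, choose $\alpha_1$ with $\max\{\alpha,1\}<\alpha_1<2-1/q(E)$. Concatenate the lists given by Lemma~\ref{lem:stage} for $\alpha_1$ and integers $K_1<K_2<\dots$ with $K_i\ge2^i$. The resulting sequence converges uniformly to $2\|\cdot\|$. In the $i$-th list $\log(n+1)\le CK_i\log K_i$, so
\[
\sum_n\|f_n-f_{n+1}\|_\infty\log^\alpha(n+1)\le C\sum_iK_i^{\alpha-\alpha_1}\log^\alpha K_i<\infty.
\]
For every $1$-Lipschitz $g$, each list adds at least $c$ to the length of the path of minimizers. This length is therefore infinite.\qed

\end{document}
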